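\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\allowdisplaybreaks

\begin{document}

\title{A Projection Proof of Convergence for Robust Receding Horizon Games with Tracking Costs}
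\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the feasibility and convergence theorems of Patra, Jain and Hota for tube-based receding horizon games. The setting is theirs: linear agents with bounded additive disturbances, convex private and shared constraints, decoupled quadratic tracking costs, Riccati-based terminal ingredients, and a feasible initial state. We index predictions by absolute time and leave the past unconstrained. Each equilibrium then becomes the least-norm point of a convex set that contains the preceding equilibrium unchanged. This inclusion is recursive feasibility, and one application of the projection inequality gives the Lyapunov decrease and convergence. The same inequality yields a geometric rate that does not depend on the constraints, even if some of them are active at the steady state.
\end{abstract}

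\section{Introduction}\label{sec:intro}

When several self-interested agents draw on a common resource and each runs a model predictive controller (MPC), their plans are linked by shared constraints. In a receding horizon game (RHG), the agents compute an equilibrium of the resulting finite-horizon game, apply its first input, and repeat. One must then show that the game stays feasible and that the closed loop converges.

For systems without disturbances, Hall \emph{et al.} obtained such guarantees from a potential function~\cite{hall2022} and later from dissipativity~\cite{hall2026}. Benenati and Grammatico~\cite{benenati2026} designed stabilizing terminal costs for linear-quadratic games, and Tatarenko and Bemporad~\cite{tatarenko2026} enforced stability by filtering the equilibrium. Patra, Jain and Hota~\cite{patra2026} treated additive disturbances with a tube-based scheme. Their main theorem states that, from any feasible initial state, the sum of the agents' costs decreases, the nominal states converge to a steady-state variational generalized Nash equilibrium (vGNE), and the true states approach an invariant set around it.

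The proof in~\cite{patra2026} follows the standard pattern of MPC~\cite{mayne2000} and of rigid-tube MPC~\cite{mayne2005}. It shifts the previous solution, appends a terminal step, checks each constraint on this candidate, and computes the candidate's cost. The shortest earlier form of this pattern that we know works with infinite-horizon predictions, so that the candidate is the tail of the previous prediction~\cite{keerthi1988,rawlings1993,kouvaritakis2016}. That form still passes from the old solution to a new candidate and compares their costs. In this paper we arrange the problem so that neither step is needed. We make the following contributions.
\begin{enumerate}
\item We represent the equilibria of the scheme in~\cite{patra2026}, at all times, as projections of the origin in one Hilbert space. The solution at time $t$ is itself feasible at time $t+1$, and only the tube constraint has to be checked.
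\item We derive all of \cite[Thm.~2]{patra2026}, under the same hypotheses, from the single line~\eqref{eq:key}. No result of~\cite{patra2026} is used. Apart from the standard facts needed to define the controller, the only tool is the projection theorem.
\item We show that the same line gives geometric convergence with an explicit rate and no further assumption. No rate is given in~\cite{patra2026}.
\end{enumerate}

Several ingredients are classical. The infinite continuation of a prediction comes from the works just cited, the description of the terminal set by trajectories from Gilbert and Tan~\cite{gilbert1991}, and the tube calculation~\eqref{eq:tube} from Mayne \emph{et al.}~\cite{mayne2005}. Bounding the steps between successive projections by differences of squared norms is familiar from Haugazeau's method and other projection algorithms~\cite{bauschke1996,bauschke2017}. Our contribution is the formulation that lets this bound carry the closed-loop analysis.

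\subsubsection*{Notation}
Stacked vectors are written $\col(x_i)$, and $\|x\|_Q^2:=x^\top Qx$. Minkowski sums and Pontryagin differences are written $\oplus$ and $\ominus$. Inequalities and minima of vectors are componentwise, and $[a]_r$ is the $r$-th entry of $a$. Dropping the agent index gives the stacked vector, block-diagonal matrix or product set.

\section{Problem Formulation}\label{sec:problem}

Sections~\ref{sec:problem}--\ref{sec:tube} recall the model and controller of~\cite{patra2026}. The proofs are in Section~\ref{sec:analysis}.

Each agent $i\in\cA:=\{1,\dots,N\}$ has state $x_i^t\in\R^{n_x}$, input $u_i^t\in\R^{n_u}$ and dynamics
\begin{equation}\label{eq:dyn}
x_i^{t+1}=A_ix_i^t+B_iu_i^t+w_i^t,\qquad w_i^t\in\cW_i .
\end{equation}
The agents are the nodes of a connected undirected graph, and $\cN_i$ consists of $i$ and its neighbors. The private and shared constraints of agent $i$ are
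\begin{equation}\label{eq:constraints}
x_i^t\in\cX_i,\quad u_i^t\in\cU_i,\quad
\sum_{j\in\cN_i}(F_jx_j^t+G_ju_j^t)\le b_i .
\end{equation}
The aim is to respect \eqref{eq:constraints} for all disturbances while tracking a target $(s_i^*,v_i^*)$ with weights $Q_i$ and $R_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
For every $i\in\cA$,
\begin{enumerate}[label=(\roman*)]
\item $\cW_i$ is a compact convex neighborhood of the origin,
\item $\cX_i$ and $\cU_i$ are nonempty compact convex sets, and
\item $Q_i\succ0$, $R_i\succ0$, and $(A_i,B_i)$ is stabilizable.
\end{enumerate}
\end{assumption}

\section{Steady-State vGNE}\label{sec:ss}

In~\cite{patra2026}, the target is computed offline as the vGNE of a static game. In that game, each agent minimizes a strongly convex cost over its steady states, subject to the tightened constraints of the next section. We use only that the target is a steady state:
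\begin{equation}\label{eq:ss}
s_i^*=A_is_i^*+B_iv_i^*,\qquad i\in\cA .
\end{equation}
We therefore fix an arbitrary target satisfying \eqref{eq:ss}.

\section{Tube-Based Robust RHG}\label{sec:tube}

Choose $K_i^p$ so that $\Phi_i^p:=A_i+B_iK_i^p$ is Schur stable. The minimal robust positively invariant set
\[
\cZ_i^\infty:=\Big\{\textstyle\sum_{n\ge0}(\Phi_i^p)^n\omega_n \;:\; \omega_n\in\cW_i\Big\}
\]
is compact and convex~\cite{rakovic2005}. Prepending a term to the series shows that
\begin{equation}\label{eq:rpi}
\Phi_i^p\cZ_i^\infty\oplus\cW_i\subseteq\cZ_i^\infty .
\end{equation}
The tightened sets and bounds are
\begin{gather*}
\cS_i:=\cX_i\ominus\cZ_i^\infty,\qquad
\cV_i:=\cU_i\ominus K_i^p\cZ_i^\infty,\\
\bar b_i:=b_i-\sum_{j\in\cN_i}d_j,\quad
[d_j]_r:=\max_{e\in\cZ_j^\infty}[(F_j+G_jK_j^p)e]_r .
\end{gather*}
As intersections of translates of $\cX_i$ and $\cU_i$, the sets $\cS_i$ and $\cV_i$ are closed and convex.

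\subsection{Terminal Ingredients}

Let $P_i\succ0$ be the stabilizing solution of the discrete algebraic Riccati equation for $(A_i,B_i,Q_i,R_i)$, and let $K_i^f:=-(R_i+B_i^\top P_iB_i)^{-1}B_i^\top P_iA_i$. Thus $\Phi_i^f:=A_i+B_iK_i^f$ is Schur stable, and the Riccati equation reads
\begin{equation}\label{eq:dare}
P_i=Q_i+(K_i^f)^\top R_iK_i^f+(\Phi_i^f)^\top P_i\Phi_i^f .
\end{equation}
The terminal law is $\kappa_i(s_i):=v_i^*+K_i^f(s_i-s_i^*)$. With $g_j:=F_js_j^*+G_jv_j^*$, agent $j$ receives the share
\begin{equation}\label{eq:share}
\alpha_j:=g_j+\min_{i:\,j\in\cN_i}\frac1{|\cN_i|}
\Big(\bar b_i-\sum_{k\in\cN_i}g_k\Big).
\end{equation}
Bounding each minimum by its $i$-th term and summing over $j\in\cN_i$ gives
\begin{equation}\label{eq:budget}
\textstyle\sum_{j\in\cN_i}\alpha_j\le\bar b_i .
\end{equation}

\begin{definition}[Terminal Set]\label{def:terminal}
$\cS_i^f$ is the largest set that is mapped into itself by $s_i\mapsto A_is_i+B_i\kappa_i(s_i)$ and whose points satisfy
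\begin{equation}\label{eq:local}
s_i\in\cS_i,\quad \kappa_i(s_i)\in\cV_i,\quad
F_is_i+G_i\kappa_i(s_i)\le\alpha_i .
\end{equation}
\end{definition}

\subsection{Robust Receding Horizon Game}

Fix a horizon $H\ge1$. At time $t$, agent $i$ chooses a nominal plan $z_i=(s_i^{0:H|t},v_i^{0:H-1|t})$ with cost
\[
J_i(z_i):=\sum_{k=0}^{H-1}l_i^p(s_i^{k|t},v_i^{k|t})+\|s_i^{H|t}-s_i^*\|_{P_i}^2,
\]
where $l_i^p(s_i,v_i):=\|s_i-s_i^*\|_{Q_i}^2+\|v_i-v_i^*\|_{R_i}^2$. The feasible set $\cD(x^t)$ consists of the joint plans $z=\col(z_i)$ such that, for all $i\in\cA$ and $0\le k<H$,
\begin{subequations}\label{eq:game}
\begin{align}
&s_i^{k+1|t}=A_is_i^{k|t}+B_iv_i^{k|t},\label{eq:g-dyn}\\
&s_i^{k|t}\in\cS_i,\quad v_i^{k|t}\in\cV_i,\label{eq:g-priv}\\
&\textstyle\sum_{j\in\cN_i}(F_js_j^{k|t}+G_jv_j^{k|t})\le\bar b_i,\label{eq:g-shared}\\
&s_i^{H|t}\in\cS_i^f,\label{eq:g-term}\\
&x_i^t-s_i^{0|t}\in\cZ_i^\infty.\label{eq:g-tube}
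\end{align}
\end{subequations}
We write $V(z):=\sum_iJ_i(z_i)$ for the total cost and $\Gamma(z):=\col(\nabla J_i(z_i))$ for the pseudo-gradient.

\begin{definition}[vGNE]\label{def:vgne}
A plan $z\in\cD(x^t)$ is a vGNE at time $t$ if $\Gamma(z)^\top(z'-z)\ge0$ for all $z'\in\cD(x^t)$.
\end{definition}

The agents compute a vGNE $z^{*,t}$, with entries $s_i^{*,k|t}$ and $v_i^{*,k|t}$, and apply
\begin{equation}\label{eq:control}
u_i^t=v_i^{*,0|t}+K_i^p(x_i^t-s_i^{*,0|t}).
\end{equation}

\section{Recursive Feasibility and Closed-Loop Stability Analysis}\label{sec:analysis}

We use the projection theorem in the following form~\cite[Ch.~3]{bauschke2017}. A nonempty closed convex subset $\cC$ of a real Hilbert space has a unique point $p$ of least norm, and $p$ is the only point of $\cC$ with $\langle p,y-p\rangle\ge0$ for all $y\in\cC$. Expanding $\|p+(y-p)\|^2$ gives
\begin{equation}\label{eq:proj}
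\|y\|^2-\|p\|^2\ge\|y-p\|^2,\qquad y\in\cC .
\end{equation}

In the construction and proofs below, we measure states from $s^*$ and inputs from $v^*$, and translate the constraints accordingly. By \eqref{eq:ss}, this preserves the form of the dynamics and the controller. We may thus take $s^*=0$ and $v^*=0$, so that the total stage cost is $l(s,v):=\|s\|_Q^2+\|v\|_R^2$.

\subsection{Equilibria as Projections}

Let $\cH$ be the Hilbert space of sequences $y(k)=(s(k),v(k))$, $k\ge0$, with
\[
\|y\|_\cH^2:=\sum_{k\ge0}l(y(k))<\infty .
\]
The index $k$ is absolute time. Let $\cY$ be the set of pairs $(s,v)$ that satisfy the stage constraints \eqref{eq:g-priv}--\eqref{eq:g-shared} for all $i$. Let $\cT$ be the set of pairs $(s,K^fs)$ for which \eqref{eq:local} holds for all $i$. Both sets are closed and convex, and $\cT\subseteq\cY$ by \eqref{eq:budget}.

\begin{definition}[Admissible Trajectories]\label{def:C}
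$\cC_t$ is the closed convex set of all $y\in\cH$ such that
\begin{subequations}\label{eq:C}
\begin{align}
&s(k+1)=As(k)+Bv(k),\ \ y(k)\in\cY &&(k\ge t),\label{eq:C-a}\\
&y(k)\in\cT &&(k\ge t+H),\label{eq:C-b}\\
&x^t-s(t)\in\cZ^\infty.\label{eq:C-c}
\end{align}
\end{subequations}
The entries before time $t$ are unconstrained.
\end{definition}

Given a plan $z$, let $E_tz$ be the sequence that vanishes before time $t$, equals $(s^{k|t},v^{k|t})$ at time $t+k$ for $0\le k<H$, and follows the terminal law from the state $s^{H|t}$ at time $t+H$ onward. The map $E_t$ is linear and injective.

\begin{lemma}[Least-Norm Representation]\label{lem:rep}
The set $\cD(x^t)$ is nonempty if and only if $\cC_t$ is. In that case there is a unique vGNE $z^{*,t}$, the sequence $y^t:=E_tz^{*,t}$ is the least-norm point of $\cC_t$, and $V(z^{*,t})=\|y^t\|_\cH^2$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq:dare} and using $(\Phi^f)^n\to0$ shows that $\|s\|_P^2$ is the sum of the stage costs along the terminal-law trajectory from $s$. Hence $V(z)=\|E_tz\|_\cH^2$ for every $z$. Since $J_i$ depends only on $z_i$, we have $\Gamma=\nabla V$, and so
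\begin{equation}\label{eq:vi}
\Gamma(z)^\top(z'-z)=2\langle E_tz,\,E_tz'-E_tz\rangle_\cH .
\end{equation}

The states whose terminal-law trajectory satisfies \eqref{eq:local} forever form an invariant set, which contains every invariant set on which \eqref{eq:local} holds. This set is therefore $\cS_i^f$, and \eqref{eq:g-term} for $z$ is equivalent to \eqref{eq:C-b} for $E_tz$. As $\cT\subseteq\cY$, the other conditions in \eqref{eq:C} then reduce to the other conditions in \eqref{eq:game}. Moreover, every $y\in\cC_t$ follows the terminal law from time $t+H$. Thus $E_t$ maps $\cD(x^t)$ bijectively onto the closed convex set
\[
\cC_t^0:=\{y\in\cC_t : y(k)=0\text{ for all }k<t\}.
\]
By \eqref{eq:vi} and the projection theorem, $z$ is a vGNE exactly when $E_tz$ is the least-norm point of $\cC_t^0$. Finally, setting the entries before $t$ to zero maps $\cC_t$ into its subset $\cC_t^0$ without increasing the norm. The two sets are therefore nonempty together and have the same least-norm point.
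\end{proof}

\subsection{Recursive Feasibility}

In this representation, the current solution remains feasible at the next step as it stands.

\begin{theorem}[Recursive Feasibility]\label{thm:rf}
Let Assumption~\ref{ass:main} hold and let $\cD(x^0)\ne\emptyset$. Along the closed loop \eqref{eq:dyn}, \eqref{eq:control}, for all disturbances $w_i^t\in\cW_i$ and all $t\ge0$, we have $\cD(x^t)\neq\emptyset$ and $y^t\in\cC_{t+1}$.
\end{theorem}

\begin{proof}
Suppose $\cD(x^t)\ne\emptyset$, and write $y^t=(s(\cdot),v(\cdot))$. Replacing $t$ by $t+1$ only removes conditions from \eqref{eq:C-a}--\eqref{eq:C-b}. For \eqref{eq:C-c}, equations \eqref{eq:dyn}, \eqref{eq:control} and \eqref{eq:rpi} give
\begin{equation}\label{eq:tube}
x^{t+1}-s(t+1)=\Phi^p\big(x^t-s(t)\big)+w^t\in\cZ^\infty .
\end{equation}
Hence $y^t\in\cC_{t+1}$, and $\cD(x^{t+1})\ne\emptyset$ by Lemma~\ref{lem:rep}. The claim follows by induction.
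\end{proof}

\subsection{Closed-Loop Stability}

We can now prove the main theorem of~\cite{patra2026}, which we state in the original coordinates. Write $V_t:=V(z^{*,t})$.

\begin{theorem}[Robust Asymptotic Stability]\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\cD(x^0)\ne\emptyset$. For all disturbances $w_i^t\in\cW_i$, the closed loop \eqref{eq:dyn}, \eqref{eq:control} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item At every time $t\ge0$,
\[
V_{t+1}-V_t\le-\sum_{i\in\cA}l_i^p(s_i^{*,0|t},v_i^{*,0|t}).
\]
\item For each agent, $s_i^{*,0|t}\to s_i^*$ and $v_i^{*,0|t}\to v_i^*$ as $t\to\infty$.
\item For each agent,
\[
\dist\big(x_i^t,\{s_i^*\}\oplus\cZ_i^\infty\big)\le\|s_i^{*,0|t}-s_i^*\|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\cC_{t+1}$ contains $y^t$, and its least-norm point $y^{t+1}$ vanishes at time $t$. By \eqref{eq:proj},
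\begin{equation}\label{eq:key}
V_t-V_{t+1}\;\ge\;\|y^t-y^{t+1}\|_\cH^2\;\ge\; l\big(y^t(t)\big).
\end{equation}
Since $y^t(t)=(s^{*,0|t},v^{*,0|t})$, this is (i). The sequence $V_t$ is nonnegative and nonincreasing, so the left side of \eqref{eq:key} tends to zero. As $l$ is a positive definite quadratic form, (ii) follows. For (iii), the point $x_i^t-s_i^{*,0|t}$ lies in $\cZ_i^\infty$ by \eqref{eq:g-tube}, and its distance from $x_i^t$ is $\|s_i^{*,0|t}\|$.
\end{proof}

This completes the proof of both theorems of~\cite{patra2026}. It used only one entry of the middle term in \eqref{eq:key}. The whole term gives a rate.

\begin{corollary}[Geometric Convergence]\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, let $c:=\min_i\lambda_{\min}(P_i^{-1}Q_i)$ and $m:=H+1$. Then $0<c\le1$ and, for all $t\ge0$,
\[
\sum_{i\in\cA}l_i^p(s_i^{*,0|t},v_i^{*,0|t})\le V_t
\le\Big(1-\frac cm\Big)^{\lfloor t/m\rfloor}V_0 .
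\]
In particular, the convergence in (ii) and (iii) is geometric.
\end{corollary}

\begin{proof}
We have $0<c\le1$ because $P_i\succeq Q_i\succ0$ by \eqref{eq:dare}. Since $Q\succeq cP$, the stage cost of $y^t$ at time $t+H$ is at least $c$ times the terminal cost. The stage costs of $y^t$ at times $t,\dots,t+H$ therefore sum to at least $cV_t$. The sequence $y^{t+m}$ vanishes at these times, so the Cauchy--Schwarz inequality and \eqref{eq:key} give
\begin{align*}
cV_t\le\|y^t-y^{t+m}\|_\cH^2
&\le m\sum_{\tau=t}^{t+m-1}\|y^\tau-y^{\tau+1}\|_\cH^2\\
&\le m\,(V_t-V_{t+m}).
\end{align*}
Thus $V_{t+m}\le(1-c/m)V_t$. Iterating and using the monotonicity of $V_t$ gives the second inequality of the corollary. The first holds by the definition of $V$.
\end{proof}

\begin{remark}[Active Shared Constraints]
A rate is usually obtained by bounding the optimal cost by the terminal cost near the target, as in~\cite{mayne2005}. That argument needs the terminal set to be a neighborhood of the target, which can fail here. Suppose row $r$ of agent $i$'s tightened shared constraint is active at $(s^*,v^*)$. Then \eqref{eq:share} gives $[\alpha_j]_r\le[g_j]_r$ for $j\in\cN_i$, so every $s_j\in\cS_j^f$ satisfies
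\[
[(F_j+G_jK_j^f)(s_j-s_j^*)]_r\le0 .
\]
Unless row $r$ of $F_j+G_jK_j^f$ is zero, $s_j^*$ is not interior to $\cS_j^f$. Corollary~\ref{cor:rate} covers this case. Its contraction factor depends only on $H$ and the matrices $(A_i,B_i,Q_i,R_i)$.
\end{remark}

\begin{remark}[Robust Constraint Satisfaction]
As in~\cite{patra2026}, feasibility implies the original constraints. With $e_j:=x_j^t-s_j^{*,0|t}\in\cZ_j^\infty$, the pair $(x_j^t,u_j^t)$ is the first nominal pair plus $(e_j,K_j^pe_j)$. The definitions of $\cS_j$, $\cV_j$ and $d_j$ then turn \eqref{eq:g-priv}--\eqref{eq:g-shared} at $k=0$ into \eqref{eq:constraints}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We reproved recursive feasibility and convergence for the robust receding horizon game of~\cite{patra2026} by writing its equilibria as least-norm trajectories in absolute time. The terminal ingredients and the game structure enter once, in a lemma about a single time instant. Consecutive instants are linked only by the tube identity \eqref{eq:tube} and the inequality \eqref{eq:key}. These two lines replace the shifted candidate, its four-step feasibility check and the evaluation of its cost, and they also give a geometric rate.

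The argument relies on the pseudo-gradient being the gradient of a squared norm. It does not address economic costs or coupled costs without a potential, and extending it to those cases is left for future work.

\end{document}
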